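# Lazy Reshuffling Can Deliver Cross-Validation at the Cost of Holdout

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing among $J$ hyperparameter configurations takes $MJ$ model fits with $M$-fold cross-validation (CV) and $J$ fits with holdout. Nagler et al. (2024) observed that holdout with reshuffled splits often comes close to CV, but sometimes fails. We determine how many fits are needed to obtain the choice of CV itself. In their large-sample regime, a reshuffled scheme with early stopping returns the exact CV winner with probability at least $1-\delta$, using at most
$$J\Big[1+(1+o(1))\frac{M\log(e/\delta)}{\log J}\Big]$$
fits in expectation. For any fixed number of folds this is $(1+o(1))J$. The bound is uniform over loss surfaces and noise covariances, and needs no gap or smoothness condition. It extends to adaptive optimizers that rarely accept a proposal. A lower bound shows that the order is optimal, and identifies the exact leading constant when $M\gg\log J$. We also prove a finite-sample version. It implies that the empirical risk of $J$ predictors on $n$ i.i.d. observations can be minimized to accuracy $\log^2 J/n$ with $O(nJ/\log J)$ loss evaluations, for every distribution and all $n\le\exp(J^{1/5})$.

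## 1 Introduction

In hyperparameter optimization (HPO), the resampling scheme determines both the reliability and the cost of the search. CV validates each hyperparameter configuration (HPC) on all observations and pays $M$ fits for it. Holdout pays one fit and gives a noisier score.

Nagler, Schneider, Bischl and Feurer (2024) found that drawing a new holdout split for each HPC often closes much of the gap to 5-fold CV. Their analysis ties the benefit to flat loss surfaces and weakly correlated noise. On other problems reshuffling hurts, and Buturović (2026) found no advantage over a fixed split for image classifiers. Nagler et al. ask whether a more careful implementation can avoid the failures, and suggest adaptive CV as a way to save fits. Behind both lies one question: can the quality of CV be had at the cost of holdout on every problem?

The known guarantees for adaptive evaluation leave this open. Bounds for racing depend on the gaps between scores, and promise no saving when these are comparable to the standard error. Gap-free bandit bounds promise a saving only if one accepts an error larger than the standard error. Yet differences of about one standard error are what CV is used to resolve. Appendix A discusses this literature.

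We show that gap assumptions are unnecessary. The sampling noise in the data always separates most candidates from the winner, once separation is measured in the right units. The paper makes three contributions.

1. In the limiting regime of Nagler et al., we recover the exact CV winner with $1+O(M/\log J)$ fits per HPC. For an adaptive optimizer that accepts a fraction $\varepsilon$ of its proposals, $\log(1/\varepsilon)$ replaces $\log J$ (Section 2.3).
2. For a fixed list of HPCs, we obtain the same order in finite samples, without a Gaussian model (Section 2.4).
3. We prove a matching lower bound for all procedures that learn about HPCs through validation losses (Section 2.5).

Section 3 discusses the scope of the results. All proofs are in Appendix B.

## 2 Theoretical Analysis

### 2.1 Problem Statement and Setup

Let $Z_1,\dots,Z_n$ be i.i.d., let $g_\lambda$ be a learner with HPC $\lambda$ in a finite set $\Lambda$, and let the loss $\ell$ take values in $[0,1]$. The number of folds $M\ge2$ divides $n$.

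The $j$-th HPC $\lambda_j$ receives its own uniformly random partition $\mathcal I_{1,j},\dots,\mathcal I_{M,j}$ of $\{1,\dots,n\}$ into equal folds. With $\mathcal T_{m,j}$ the data outside fold $m$, define
$$\ell_{i,j}=\ell\big(Z_i,g_{\lambda_j}(\mathcal T_{m,j})\big)\quad(i\in\mathcal I_{m,j}),\qquad \widehat\mu(\lambda_j)=\frac1n\sum_{i=1}^n\ell_{i,j}.$$
The *CV winner* minimizes $\widehat\mu$. One *fit* reveals the losses of one HPC on one fold, and $N$ denotes the total number of fits.

In round $j=1,\dots,J$, an optimizer proposes a new HPC $\lambda_j$ and a threshold $c_j\in\mathbb R\cup\{\infty\}$, typically the score of the incumbent. The following procedure decides whether $\widehat\mu(\lambda_j)<c_j$. It stores the losses of a set $A_j$ of earlier, fully evaluated HPCs, called *anchors*.

**Lazy reshuffled CV.** The parameters are $\delta\in(0,1/2]$, $\theta>0$ and $p\in(0,1)$.

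1. With probability $p$, *audit* the HPC by fitting all $M$ folds.
2. Otherwise, fit the folds one at a time. On the first fold, regress $\ell_{i,j}$ on $(\ell_{i,a})_{a\in A_j}$ with an intercept. Let $\widehat\beta_a$ be the slopes and $\widehat r_j$ the residual standard deviation. After $k<M$ fits, let $Y_{j,k}$ be the average of
$$\ell_{i,j}-\sum_{a\in A_j}\widehat\beta_a\big(\ell_{i,a}-\widehat\mu(\lambda_a)\big)$$
over the first $k$ folds. Stop if
$$\sqrt n\,(Y_{j,k}-c_j)\ \ge\ \widehat r_j\Big(\frac\theta2+\frac{M-k}{k}\cdot\frac{\log(1/\delta)}{\theta}\Big).\tag{1}$$
3. *Accept* the HPC if all folds were fitted and $\widehat\mu(\lambda_j)<c_j$. Otherwise reject it. An HPC becomes an anchor exactly when it is accepted or audited.

The optimizer may be any measurable function of its own random seed, the earlier verdicts and audit decisions, and the scores of the anchors. It does not see partial scores. We call it *rank-based* if each threshold is $\infty$ or the score of an anchor, and its choices depend on the scores only through their order. Random search and elitist local search are rank-based.

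### 2.2 How Reshuffling Affects the Partial Scores

We first fix $\Lambda$, $J$ and $M$ and let $n\to\infty$. The distribution and the learner may change with $n$, so risk differences of order $n^{-1/2}$ are allowed.

Assume that there are functions $f_\lambda$ with values in $[0,1]$, possibly depending on $n$, with the following property. For a training set $\mathcal T$ of size $n-n/M$ and a fresh point $Z$, the error $e_\lambda=\ell(Z,g_\lambda(\mathcal T))-f_\lambda(Z)$ satisfies
$$\mathbb E[e_\lambda^2]\to0,\qquad \sqrt n\,\mathbb E\big|\mathbb E[e_\lambda\mid\mathcal T]\big|\to0,\qquad \mathrm{Cov}\big(f_\lambda(Z),f_{\lambda'}(Z)\big)\to K(\lambda,\lambda').\tag{2}$$
The first two conditions follow from the loss and risk stability assumed by Nagler et al., who build on Bayle et al. (2020). To see this, take $f_\lambda(z)=\mathbb E\,\ell(z,g_\lambda(\mathcal T))$ and apply the Efron–Stein inequality.

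We take $K$ positive definite. This can be enforced by mixing a little independent noise into the recorded losses, which perturbs score differences by an arbitrarily small multiple of $n^{-1/2}$. Our cost bounds do not depend on $K$.

In the **limit model**, scores and thresholds are multiplied by $\sqrt n$. The CV surface is
$$F=\nu+G,\qquad G\sim\mathcal N(0,K),$$
where $\nu\in\mathbb R^\Lambda$ is an arbitrary risk surface. The average loss of $\lambda$ on fold $m$ of round $j$ is $F(\lambda)+B_{m,j}(\lambda)$. The $B_{m,j}$ are jointly Gaussian, centered and independent of $G$, with
$$\mathrm{Cov}(B_{m,j},B_{m',j'})=\mathbb 1\{j=j'\}\,\big(M\,\mathbb 1\{m=m'\}-1\big)K.\tag{3}$$
The procedure uses the population regression. In particular, $\widehat r_j^2$ becomes
$$r_j^2=K(\lambda_j,\lambda_j)-K(\lambda_j,A_j)K(A_j,A_j)^{-1}K(A_j,\lambda_j)>0.$$

**Proposition 2.1.** *Assume (2) and let the optimizer be rank-based. Consider the joint law of the proposals, the numbers of fits, the verdicts and the ranking of the $J$ CV scores. Its total variation distance from the corresponding law in the limit model with $\nu(\lambda)=\sqrt n\,\mathbb E f_\lambda(Z)$ tends to zero.*

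Nagler et al. show that reshuffling does not change the limit of the complete CV surface. Its effect appears in the factor $\mathbb 1\{j=j'\}$ in (3). The error of a partial score is independent of the past, however the optimizer chose its proposal.

### 2.3 How Many Fits Suffice

For $\varepsilon<e^{-4}$, set
$$x=\log(1/\varepsilon),\qquad \theta=\sqrt{2x}-2x^{1/4},\qquad p=x^{-2}.\tag{4}$$

**Theorem 2.2.** *Run lazy reshuffled CV with the parameters (4) in the limit model, with any $\nu$, any $K$ and any optimizer.*

*(i) Conditionally on $F$ and the past, a proposal with $F(\lambda_j)<c_j$ is accepted with probability at least $1-\delta$. No other proposal is accepted.*

*(ii) If the expected number of accepted proposals is at most $\varepsilon J$, then*
$$\mathbb E N\le J\Big[1+(1+o(1))\frac{M\log(e/\delta)}{\log(1/\varepsilon)}\Big].$$
*The $o(1)$ term depends only on $\varepsilon$ and vanishes as $\varepsilon\to0$.*

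*(iii) If in addition $\delta$ is fixed, $\varepsilon\to0$ and $M/\log(1/\varepsilon)\to\infty$, then*
$$\mathbb EN\le(1+o(1))\,JM\,\frac{\log(1/\delta)}{\log(1/\varepsilon)}.$$

For random or grid search, the condition on acceptances holds automatically.

**Corollary 2.3.** *Propose $J$ given HPCs in uniformly random order, with the best accepted score as threshold and $c_1=\infty$. Let $\varepsilon=2(1+\log J)/J$, with $J$ large enough that $\varepsilon<e^{-4}$. Then the final incumbent $\widehat\lambda$ is the CV winner $\widehat\lambda_{\rm CV}$ with probability at least $1-\delta$, and*
$$\mathbb EN\le J\Big[1+(1+o(1))\frac{M\log(e/\delta)}{\log J}\Big].$$
*Moreover, with $\sigma^2=\max_\lambda K(\lambda,\lambda)$,*
$$\mathbb E\,\nu(\widehat\lambda)\le\mathbb E\,\nu(\widehat\lambda_{\rm CV})+3\delta\sigma\sqrt{2\log J}.$$

For fixed $M$, take $\delta=1/\log J$. The cost is then $(1+o(1))J$, and the expected regret exceeds that of CV by $o(\sigma)$, uniformly over all problems.

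The reason is that the same number $r_j$ plays two roles.

- It is the scale of the error in the adjusted partial score $Y_{j,k}$. An HPC that misses the threshold by $\theta r_j$ can therefore be rejected after about $1+M/\theta^2$ fits.
- It is the standard deviation of $F(\lambda_j)$ given the scores of the anchors. If many HPCs missed by less than $\theta r_j$, then this noise would also push many below the threshold.

So near misses are rare whenever acceptances are rare.

Pairing each HPC with the incumbent alone does not have this property. Suppose $f_\lambda=1/2+\lambda f$, where $f=\pm1/2$ is a fair sign and $\lambda\in[0,1]$. Then all pairs of HPCs have the same absolute paired $t$-statistic. It is of order one, however large $J$ is.

### 2.4 How the Guarantee Extends to Finite Samples

The regression above needs many more observations than anchors. For a fixed list of HPCs, this restriction can be removed by comparing each HPC with its single most similar anchor. Appendix B.4 specifies the procedure.

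We quantify (2) as follows. Call the learner *$\omega$-stable* if there are functions $f_1,\dots,f_J$ with values in $[0,1]$ such that the following holds for every $j$, every fixed partition and every fixed index set $S$ with $|S|\ge\max\{2,n/\log J\}$. With probability at least $1-J^{-5}$, the errors $\ell_{i,j}-f_j(Z_i)$, $i\in S$, have absolute sample mean at most $\omega$ and sample standard deviation at most $\omega\sqrt{n/\log J}$.

Under (2), with $J$ and $M$ fixed, one can take $\omega=o(n^{-1/2})$. Fixed predictors have $\omega=0$.

**Theorem 2.4.** *There are an absolute constant $C$ and a procedure, depending only on $n,M,J,\delta,\omega$, with the following property. Let $J\ge2$, $\log n\le J^{1/5}$ and $\delta\in(0,1/2]$. For every distribution and every $\omega$-stable learner,*
$$\Pr\Big(\widehat\mu(\widehat\lambda)\le\min_j\widehat\mu(\lambda_j)+\frac{\log^2J}{n}+9\omega\Big)\ge1-\delta,\qquad \mathbb EN\le J\Big[2+C\,\frac{M\log(e/\delta)}{\log J}\Big].$$

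Two special cases need no stability assumption. Both take $\omega=0$ and $M=n$, so that one fit is one evaluation $f_j(Z_i)$.

- **Empirical risk minimization.** The best of $J$ fixed predictors on an i.i.d. sample can be found to accuracy $\log^2J/n$ with $O(nJ\log(e/\delta)/\log J)$ loss evaluations. With this budget, median elimination (Even-Dar et al., 2006) guarantees accuracy of order $\sqrt{\log J/n}$.
- **Repeated holdout with arbitrary learners.** Condition on the dataset, let $Z_1,\dots,Z_n$ be independent random splits, and let $f_j(Z_i)$ be a validation score in $[0,1]$, such as one minus the ROC AUC. The same guarantee holds, with $n$ now counting splits.

### 2.5 How Many Fits Are Necessary

Consider any procedure that sees the data only through validation losses. Each fit may use any HPC and any validation set of size $n/M$, chosen adaptively. In a *Bernoulli problem*, the losses do not depend on the training set and are independent Bernoulli variables, with one mean per HPC.

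**Theorem 2.5.** *Let $\delta\in(0,1/2]$. Suppose that, on every Bernoulli problem, a procedure returns with probability at least $1-\delta$ an HPC whose CV score is within $\eta$ of the minimum.*

*(i) Let $\delta$ be fixed, $J\to\infty$, $n/\log J\to\infty$ and $\eta=o(\sqrt{\log J/n})$. Then, on some Bernoulli problem,*
$$\mathbb EN\ge(1-o(1))\,J\max\Big\{1-\delta,\ \frac{M\log(1/\delta)}{\log J}\Big\}.$$
*This remains true if the guarantee is required only for means in $[1/4,1/2]$.*

*(ii) If $1/n\le\eta\le1/8$, then $\mathbb EN\ge M(J-3)/(24n\eta)$ on some Bernoulli problem.*

For fixed $\delta$, the worst-case cost of finding the CV winner in the large-sample regime is therefore $\Theta(J+MJ/\log J)$. It has the order of the holdout cost exactly when $M=O(\log J)$. For $M\gg\log J$ it equals
$$(1+o(1))\,\frac{MJ\log(1/\delta)}{\log J}.$$
To leading order, no correlation structure is harder than independence in this range. By part (ii), a saving of order $\log J$ on all Bernoulli problems requires $\eta\gtrsim\log J/n$. The accuracy in Theorem 2.4 is thus optimal up to one logarithmic factor.

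## 3 Discussion

Reshuffled holdout approaches CV on favorable problems. With control variates and a vanishing fraction of additional fits, it reproduces the choice of CV on every problem in the limiting regime. The curvature and correlation constants that govern the bound of Nagler et al. play no role in the guarantee.

**Limitations.** The saving is logarithmic in $J$, as it must be in the worst case. The lower-order terms decay slowly, so the bounds do not certify a useful saving for a few hundred HPCs, and we report no experiments. The results for $M$-fold CV require bounded losses and a stable learner. The finite-sample theorem covers only a fixed list of HPCs. For adaptive search, the passage from the limit model to real learners is proved only for rank-based optimizers.

**Relation to Overtuning.** The procedure reproduces CV, including whatever overtuning CV suffers. It removes the additional error that comes from validating on a small part of the data. It does not exploit problems on which noisier scores happen to give better test performance.

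**Outlook.** It remains open whether Theorem 2.2 extends to optimizers that use partial scores. The counting argument in Appendix B.2 does not allow this much feedback. It is also open whether $\log^2J/n$ can be replaced by $\log J/n$ in Theorem 2.4.

## A Extended Related Work

Stopping the validation of poor candidates goes back at least to Maron and Moore (1993). Later methods include those of Birattari et al. (2002), Thornton et al. (2013), Zheng and Bilenko (2013) and Krueger et al. (2015). Bergman et al. (2024) report large savings from simple stopping rules, and find that an aggressive rule often discards the CV winner.

The closest guarantees come from best-arm identification. Bagaria et al. (2021) compute the exact minimizer of $J$ sums of $n$ terms. Up to logarithms, a candidate with gap $\Delta$ and noise level $s$ costs $\min\{n,s^2/\Delta^2\}$ evaluations. Baharav and Tse (2019) improve such bounds through correlated sampling. Even-Dar et al. (2006) attain accuracy $\eta$ with $O(J\eta^{-2}\log(1/\delta))$ evaluations. At accuracy $n^{-1/2}$, none of these bounds improves on order $nJ$ in the worst case.

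Several of our ingredients are established.

- Nelson and Staum (2006) use control variates for selection. Fisch et al. (2026) and Tolochinsky et al. (2026) reduce evaluation variance with predictions from previously evaluated models.
- Rule (1) is a one-sided sequential probability ratio test (Wald, 1945). Malloy and Nowak (2014) obtain logarithmic savings from sequential testing when coordinates are independent.
- Counting patterns of improvements is the idea behind the analysis of Blum and Hardt (2015).
- That random perturbations separate winners from losers is a theme of smoothed analysis (Beier and Vöcking, 2006).

To our knowledge, the bounds on near misses under arbitrary dependence (Lemmas B.2 and B.3) are new, as is the resulting gap-free saving.

## B Proofs of the Main Results

Throughout, $\Phi$ is the standard normal distribution function. The letters $c$ and $C$ without subscripts denote positive absolute constants that may change from line to line.

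### B.1 Proof of Proposition 2.1

Draw all $J$ partitions in advance, and define out-of-fold losses for every pair of a partition and an HPC. Fix such a pair and a fold $\mathcal I$ of any partition. Split $\mathcal I$ along the $M$ folds of the fixed partition. Within each piece, the errors $e_\lambda$ are i.i.d. given the training set.

By (2) and Chebyshev's inequality, the errors average to $o_P(n^{-1/2})$ over $\mathcal I$. Their squares average to $o_P(1)$. We may therefore replace losses by $f_\lambda(Z_i)$ in all scaled fold averages. The empirical covariances converge to $K$, so all slopes and residual variances converge to their population values.

Folds of different partitions share $n/M^2+o_P(n)$ indices. Apply Lindeberg's central limit theorem conditionally on the partitions. The centered fold averages, multiplied by $\sqrt n$, are asymptotically jointly Gaussian. Their covariance is $MK$ for the same fold, $0$ for different folds of one partition, and $K$ across partitions. This is the law of $(G+B_{m,j})_{m,j}$.

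Given the seed and the audit decisions, everything in the proposition is determined by the signs of finitely many variables $\nu(\lambda)-\nu(\lambda')+V_n$ with $\lambda\ne\lambda'$. The $V_n$ converge jointly in law to their counterparts $V$ in the limit model. Each $V$ equals $G(\lambda)-G(\lambda')$ plus an independent term, so it has a bounded density.

Use Skorokhod's representation to make $V_n\to V$ almost surely. For every $y>0$, a sign differs between the two models with probability at most
$$\Pr(|V_n-V|>y)+\sup_v\Pr(|V-v|\le y).$$
Let $n\to\infty$ and then $y\to0$. ∎

### B.2 Proof of Theorem 2.2

Write $L=\log(1/\delta)$ and define the standardized margin
$$z_j=\frac{F(\lambda_j)-c_j}{r_j}.$$

#### The Cost of a Single Round

**Lemma B.1.** *Condition on $F$ and the past, and suppose round $j$ is not audited. If $z_j<0$, the HPC is rejected with probability at most $\delta^{1+2|z_j|/\theta}$. If $z_j\ge\theta$, the expected number of fits is at most $1+2M(L+1)/\theta^2$.*

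*Proof.* By (3), the standardized partial score $(Y_{j,k}-c_j)/r_j$ equals $z_j+b_k$. The $b_k$ are centered Gaussian, independent of $F$ and the past, with
$$\mathrm{Cov}(b_k,b_l)=\frac{M}{\max(k,l)}-1.$$
Put $u_k=k/(M-k)$. Then $\mathrm{Cov}(u_kb_k,u_lb_l)=u_{\min(k,l)}$. We may thus write $u_kb_k=W(u_k)$ for a standard Brownian motion $W$, and rule (1) reads
$$W(u_k)\ge L/\theta+(\theta/2-z_j)u_k.\tag{5}$$
For $a,b>0$, Brownian motion ever reaches the line $a+bu$ with probability $e^{-2ab}$. This gives the first claim.

If $z_j\ge\theta$, then (5) fails at step $k$ with probability at most $\psi(u_k)$, where
$$\psi(u)=\Phi\Big(\frac{L}{\theta\sqrt u}-\frac{\theta\sqrt u}{2}\Big).$$
For standard normal $\zeta$, solving a quadratic gives $\psi(u)=\Pr\big(\theta\sqrt u\le\sqrt{\zeta^2+2L}-\zeta\big)$. Hence
$$\int_0^\infty\psi(u)\,du=\theta^{-2}\,\mathbb E\big(\sqrt{\zeta^2+2L}-\zeta\big)^2=\frac{2(L+1)}{\theta^2}.$$
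The function $\psi$ decreases and $u_k\ge k/M$. The expected number of fits is therefore at most $1+\sum_{k=1}^{M-1}\psi(u_k)\le1+M\int_0^\infty\psi$. ∎

An audited HPC always receives the correct verdict, so part (i) follows.

#### Near Misses Are Rare

**Lemma B.2.** *Suppose the expected number of acceptances is at most $\varepsilon J$, with $\varepsilon\le1/2$. For every $w>0$,*
$$\frac1J\sum_{j=1}^J\Pr(0\le z_j<\theta)\le2\Phi(-w)+\frac{2\varepsilon\log(e/\varepsilon)}{p\,\Phi(-\theta-w)}.$$

*Proof.* Let $q=\Phi(-\theta-w)$ and $b=\Phi(-w)$, and define
$$\varphi(z)=\mathbb 1\{z\ge0\}+q\,\mathbb 1\{0\le z<\theta\}.$$
Let $z\sim\mathcal N(y,1)$. If $y\le\theta+w$, then $\Pr(z<0)\ge q$, so $\mathbb E\varphi(z)\le1$. Otherwise $\Pr(z<\theta)\le b$. For every $y$, therefore,
$$\mathbb E\varphi(z)\le1+qb.\tag{6}$$

The actual margins need not be conditionally Gaussian, because the verdicts carry information about $F$. We handle this by fixing the verdicts in advance.

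Let $\xi_j\in\{0,1\}$ be the audit indicators. For $s\in\{0,1\}^J$, define a *forced run* as follows. The verdict of round $j$ is declared to be $s_j$, with $1$ meaning acceptance. The HPC becomes an anchor, and its score is revealed, exactly when $s_j=1$ or $\xi_j=1$. On histories that cannot occur in an actual run, extend the optimizer in any measurable way that avoids repeated proposals. Let $z_j^s$ be the margins in this run.

Condition on the seed and on all $\xi_j$. The forced run only reveals coordinates of the Gaussian vector $F$, each chosen as a function of those revealed earlier. Given the scores revealed before round $j$, the score of the new HPC is thus Gaussian. Its variance is the residual variance with respect to the anchors. So $z_j^s$ is conditionally normal with variance one, or equals $-\infty$, in which case $\varphi(z_j^s)=0$.

In an audited round, $z_j^s$ is revealed. By (6) and iterated conditioning, the product
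$$\mathcal E_s=\prod_{j:\ \xi_j=1,\ s_j=0}\frac{\varphi(z_j^s)}{1+qb}$$
has expectation at most one.

Let $\pi$ be the product Bernoulli$(\varepsilon)$ law on $\{0,1\}^J$, and let $s^\star$ be the verdicts of the actual run. Then
$$\mathbb E\big[\pi(s^\star)\mathcal E_{s^\star}\big]\le\sum_s\pi(s)\,\mathbb E\mathcal E_s\le1.$$
If $R\le\varepsilon J$ is the expected number of acceptances, Jensen's inequality gives
$$\mathbb E\log\mathcal E_{s^\star}\le R\log\frac1\varepsilon+(J-R)\log\frac1{1-\varepsilon}\le J\varepsilon\log\frac e\varepsilon.\tag{7}$$

The run forced by $s^\star$ coincides with the actual run. Every audited and rejected HPC has $z_j\ge0$, so no factor of $\mathcal E_{s^\star}$ vanishes. Using $\log(1+q)\ge q/2$, we get
$$\log\mathcal E_{s^\star}\ge\frac q2\sum_j\xi_j\mathbb 1\{0\le z_j<\theta\}-qb\sum_j\xi_j.$$
Each $\xi_j$ has mean $p$ and is independent of $z_j$. Take expectations and compare with (7). ∎

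#### Summing over Rounds

By part (i), the expected number of rounds with $z_j<0$ is at most $\varepsilon J/(1-\delta)\le2\varepsilon J$. Charge $M$ fits to every round that is audited or has $z_j<\theta$. The two lemmas give
$$\frac{\mathbb EN}{J}\le1+\frac{2M(L+1)}{\theta^2}+M\Big[p+2\varepsilon+2\Phi(-w)+\frac{2\varepsilon\log(e/\varepsilon)}{p\,\Phi(-\theta-w)}\Big].\tag{8}$$
Use (4) and $w=x^{1/4}$. Then $\Phi(-w)\le e^{-\sqrt x/2}$, and the Gaussian tail lower bound gives
$$\Phi(-\theta-w)\ge c\,\varepsilon\,x^{-1/2}\exp\big(\sqrt2\,x^{3/4}-\sqrt x/2\big).$$
The bracket in (8) is therefore $O(x^{-2})$. Since $\theta^2\sim2x$, part (ii) follows.

#### The Leading Constant

Among rounds with $z_j\ge\theta$, the case $z_j=\theta$ stops last. Let $k^\star$ be its number of fits. By (5), it stops when the process
$$X(v)=\theta W(v/\theta^2)+v/2$$
is at least $L$ at a point of the grid $\{\theta^2u_k\}$. This process is a Brownian motion with drift $1/2$.

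The variable $\theta^2(k^\star-1)/M\le\theta^2u_{k^\star-1}$ is bounded by the last time at which $X\le L$, which is integrable. As $\theta\to\infty$ and $\theta^2/M\to0$, the grid becomes dense on compact sets. Also, $X$ exceeds $L$ at times arbitrarily soon after first hitting it. The upper limit of the variable is therefore almost surely at most the hitting time, whose mean is $2L$.

By the reverse Fatou lemma, $L+1$ in (8) can be replaced by $L+o(1)$. This proves part (iii). ∎

### B.3 Proof of Corollary 2.3

Scores are almost surely distinct, so the CV winner lies below its threshold. It is accepted with probability at least $1-\delta$ and then remains the incumbent.

Let $\rho_j$ be the rank of $F(\lambda_j)$ among the first $j$ proposals. It is uniform on $\{1,\dots,j\}$. If $\lambda_j$ is accepted, then all $\rho_j-1$ better predecessors were rejected while below their thresholds. Given $F$ and the order, this has probability at most $\delta^{\rho_j-1}$. The expected number of acceptances is thus at most
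$$\sum_{j=1}^J\frac1{j(1-\delta)}\le2(1+\log J).$$
Theorem 2.2 applies, with $\log(1/\varepsilon)\sim\log J$.

Now let $j$ be the round of the CV winner. If it is rejected, then $F(\widehat\lambda)\le c_j$, so
$$\nu(\widehat\lambda)-\nu(\widehat\lambda_{\rm CV})\le\sigma|z_j|+\max G-\min G,$$
where the extrema are over the $J$ candidates. By Lemma B.1, rejection has conditional probability at most $\delta^{1+2|z_j|/\theta}$. The regret bound follows from
$$\sup_{y\ge0}y\,\delta^{2y/\theta}=\frac{\theta}{2eL}\le\sqrt{2\log J},\qquad \mathbb E(\max G-\min G)\le2\sigma\sqrt{2\log J}.\qquad∎$$

### B.4 Proof of Theorem 2.4

Write
$$h=\log J,\qquad r_0=\frac{h^{3/2}}{\sqrt n},\qquad \bar f_j=\frac1n\sum_{i=1}^nf_j(Z_i),\qquad d(i,j)^2=\mathrm{Var}\big(f_i(Z)-f_j(Z)\big).$$
A set of indices is *$r$-separated* if its pairwise $d$-distances are at least $r$. Sample variances use the unbiased normalization.

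#### Near Misses without Gaussianity

**Lemma B.3.** *There are absolute constants $c_1\in(0,1]$ and $J_0$ such that the following holds for $J\ge J_0$ and $r\ge r_0$. Every $r$-separated set $S\subseteq\{1,\dots,J\}$ with $|S|\ge J^{1/4}$ contains an index $j$ for which the event*
$$E_j=\Big\{\bar f_j-\min_{i\in S}\bar f_i\le c_1r\sqrt{h/n}\Big\}$$
*has probability less than $1/h$.*

*Proof.* Since $d\le1$, we have $r_0\le1$ and hence $n\ge h^3$. Suppose that $\Pr(E_j)\ge1/h$ for all $j\in S$.

*Step 1: few points are far apart.* On $E_i\cap E_j$ we have $|\bar f_i-\bar f_j|\le r\sqrt{h/n}$. The third absolute central moment of $f_i-f_j$ is at most $2d(i,j)^2$. If $d(i,j)\ge rh^3$, the Berry–Esseen theorem gives
$$\Pr(E_i\cap E_j)\le C\,\frac{r\sqrt h+n^{-1/2}}{d(i,j)}\le Ch^{-5/2}.$$
For $\lceil2h\rceil$ points that are pairwise this far apart, Bonferroni's inequality would give $1\ge2-Ch^{-1/2}$. So, for large $J$, every $rh^3$-separated subset of $S$ has at most $2h$ points.

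*Step 2: there is a crowded scale.* Let $\Pi_l$ be the largest size of an $rh^{l/4}$-separated subset of $S$. Then $\Pi_0\ge J^{1/4}$ and $\Pi_{12}\le2h$. For large $J$, some $l<12$ has $\Pi_l/\Pi_{l+1}\ge J^{1/50}$.

Put $\rho=rh^{l/4}$. The set $S$ is covered by $\Pi_{l+1}$ balls of radius $\rho h^{1/4}$. One of them therefore contains a $\rho$-separated set $U$ with
$$|U|\ge J^{1/50},\qquad \mathrm{diam}(U)\le D:=2\rho h^{1/4}.$$

*Step 3: the noise on $U$ has a large maximum.* Let $j\in U$ maximize $\mathbb Ef_j(Z)$. Define
$$v_{t,i}=(f_j-f_i)(Z_t)-\mathbb E(f_j-f_i)(Z),\qquad X=\max_{i\in U}\sum_{t=1}^nv_{t,i}.$$
Then $X\le n(\bar f_j-\min_S\bar f_i)$. Each $v_{t,i}$ is bounded by $2$ in absolute value and has variance at most $\min\{1,D^2\}$.

Define $X'$ in the same way from independent centered Gaussian vectors $v_t'$ with the covariance of $v_t$. Sudakov's inequality (Wainwright, 2019, Theorem 5.30) says that the expected maximum of $k$ centered jointly Gaussian variables with pairwise $L^2$-distances at least $a$ is at least $ca\sqrt{\log k}$. Hence $\mathbb EX'\ge c\rho\sqrt{nh}$.

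We compare $X$ with $X'$ by Lindeberg's method, as in Chatterjee (2005). Let
$$\tau=\frac{h^{5/8}}{\rho\sqrt n},\qquad H(y)=\tau^{-1}\log\sum_{i\in U}e^{\tau y_i}.$$
Then $0\le H(y)-\max_iy_i\le h/\tau$, and $\nabla H(y)$ is a probability vector. The third derivative of $s\mapsto H(y+sv)$ is $\tau^2$ times the third central moment of $v$ under $\nabla H(y+sv)$. For $s\in[0,1]$, its absolute value is at most
$$8\tau^2e^{2\tau\|v\|_\infty}\sum_i\partial_iH(y)\,|v_i|^3.$$

For both $v=v_t$ and $v=v_t'$, we claim that
$$\mathbb E\big[e^{2\tau\|v\|_\infty}|v_i|^3\big]\le CD^2.$$
For $v_t$ this follows from boundedness and $\tau\le1$. For $v_t'$, note that $\tau D\sqrt h=2h^{11/8}/\sqrt n\le2$. Gaussian concentration then gives
$$\mathbb Ee^{4\tau\|v_t'\|_\infty}\le\exp\big(4\tau D\sqrt{2\log(2J)}+8\tau^2D^2\big)\le C,$$
and the claim follows by Cauchy–Schwarz.

Replace $v_t$ by $v_t'$ one summand at a time, expanding $H$ around the sum of the other summands. The first two Taylor terms cancel in expectation, so
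$$|\mathbb EX-\mathbb EX'|\le h/\tau+Cn\tau^2D^2\le h^{3/8}\rho\sqrt n+Ch^{7/4}.$$
Since $\rho\sqrt{nh}\ge h^2$, this is at most $Ch^{-1/8}\rho\sqrt{nh}$. We can therefore fix an absolute $c_1\in(0,1]$ such that $\mathbb EX\ge2c_1\rho\sqrt{nh}$ for large $J$.

*Step 4: concentration.* Klein and Rio (2005, Theorem 1.2) bound the lower tail of a maximum $X$ of sums of independent centered terms. If the terms are bounded by $2$ and each sum has variance at most $nD^2$, their bound gives
$$\Pr(X\le\mathbb EX-y)\le\exp\Big(-\frac{cy^2}{nD^2+\mathbb EX+y}\Big).$$
On $E_j$ we have $X\le c_1r\sqrt{nh}\le\mathbb EX/2$. Moreover, $(\mathbb EX)^2/(nD^2)\ge c\sqrt h$ and $\mathbb EX\ge ch^2$. Thus $\Pr(E_j)\le e^{-c\sqrt h}<1/h$ for large $J$, a contradiction. ∎

#### The Procedure

Set
$$\gamma=\frac{c_1}8\sqrt{\frac hn},\qquad b=\omega\sqrt{\frac nh},\qquad t=1+\Big\lceil\frac{4\log(8/\delta)}{\gamma^2}\Big\rceil,\qquad \eta=\frac{h^2}n+5\omega.$$
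Note that $\gamma r_0\le h^2/(8n)$, $\gamma b\le\omega/8$ and $t-1\ge n/h$.

If $n\le h^2$, any output is accurate enough. If $J$ is below a sufficiently large absolute constant, or $\delta<1/J$, or $t>n$, run full CV. The cost bound then holds for large $C$. We exclude these cases from now on.

Generate each HPC's partition from a uniformly random ordering of the indices, cut into consecutive folds. Reading the first $k$ losses in this ordering takes at most $1+kM/n$ fits.

1. Choose a uniformly random set $A$ of $\lceil\sqrt J\rceil$ anchors and evaluate them fully. Let $\mu_A$ be their smallest CV score.
2. For each $j\notin A$, draw an independent auxiliary ordering, with its own folds, and read its first $t$ losses. We call these indices the *pilot*. Choose the anchor $a_j$ that minimizes the sample standard deviation of the loss differences on the pilot. Let $s_j$ be this minimum and put $w_j=s_j+r_0+2b$.
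3. Read the main ordering of $j$. After $kt\le n$ entries, $k=1,2,\dots$, let $Y_{j,k}$ be $\widehat\mu(\lambda_{a_j})$ plus the average of $\ell_{i,j}-\ell_{i,a_j}$ over these entries. Discard $j$ as soon as
$$Y_{j,k}-\gamma w_j>\mu_A-\eta.\tag{9}$$
If this never happens, complete its evaluation.
4. Return the best fully evaluated HPC.

#### A Good Event

Let $\mathcal G$ be the event on which both of the following hold.

- The stability bounds hold for all main and auxiliary loss vectors, on the full sample, on every pilot, and on every prefix of length $kt$ of a main ordering.
- For all $i,j$, the sample standard deviation of $f_i-f_j$ is within $r_0/2$ of $d(i,j)$, on the full sample and on every pilot.

The index sets are independent of the data. The first condition involves at most $J^3$ events, so it fails with probability at most $J^{-2}$.

For the second, we use Maurer and Pontil (2009, Theorem 10). For $k$ i.i.d. variables in $[-1,1]$, the sample standard deviation differs from the population value by more than $y$ with probability at most $2e^{-(k-1)y^2/8}$. Here this is at most $2e^{-h^2/32}$ per event. For large $J$, we conclude that $\Pr(\mathcal G^c)\le2J^{-2}$.

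Let $d_j=\min_{a\in A}d(j,a)$. On $\mathcal G$, the observed pilot standard deviation for a pair $(j,a)$ is within $r_0/2+2b$ of $d(j,a)$. Consequently,
$$w_j\le d_j+\tfrac32r_0+4b,\tag{10}$$
and the full-sample standard deviation of $f_j-f_{a_j}$ is at most $w_j$.

Let $\Delta_{j,k}$ be the average of $f_j-f_{a_j}$ over the first $kt$ indices of the main ordering of $j$, minus its full-sample average. On $\mathcal G$,
$$|Y_{j,k}-\bar f_j-\Delta_{j,k}|\le3\omega.\tag{11}$$

Condition on the data, the anchors, their orderings and the auxiliary orderings. This fixes $a_j$ and $w_j$, while the main ordering of $j$ remains uniform. Bernstein's inequality holds for sampling without replacement (Hoeffding, 1963, Theorem 4). Apply it whenever the full-sample standard deviation is at most $w_j$. Since $\gamma\le w_j$, we obtain
$$\Pr\big(\mathcal G,\ |\Delta_{j,k}|>\gamma w_j\ \big|\ \text{data},A\big)\le2e^{-kt\gamma^2/4}\le2(\delta/8)^k.\tag{12}$$
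These bounds sum over $k\ge1$ to at most $\delta/3$.

#### Accuracy

Let $j^\star$ minimize $\bar f_j$. It depends only on the data. By (12), with probability at least $1-\delta/3-2J^{-2}\ge1-\delta$, the event $\mathcal G$ holds and either $j^\star\in A$ or $|\Delta_{j^\star,k}|\le\gamma w_{j^\star}$ for all $k$. Work on this event.

If $j^\star$ is fully evaluated, its score is at most $\min\widehat\mu+2\omega$. If it is discarded, (9) and (11) give
$$\mu_A<\bar f_{j^\star}+3\omega+\eta\le\min\widehat\mu+h^2/n+9\omega.$$
In both cases the returned HPC has the required accuracy.

#### Cost

Let $\bar f_A=\min_{a\in A}\bar f_a$. Call $j\notin A$ *clear* if
$$\bar f_j-\bar f_A\ge2\gamma(d_j-r_0).$$
Suppose that $j$ is clear, $\mathcal G$ holds and $|\Delta_{j,k}|\le\gamma w_j$. By (10) and (11),
$$Y_{j,k}-\gamma w_j-\mu_A\ \ge\ \bar f_j-\bar f_A-4\omega-2\gamma w_j\ \ge\ -5\gamma r_0-4\omega-8\gamma b\ >\ -\eta.$$
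So $j$ is discarded by step $k$. On $\mathcal G$, a clear HPC therefore reads at most $t\,(1+\#\{k:|\Delta_{j,k}|>\gamma w_j\})$ entries of its main ordering. By (12), this contributes at most $2t$ in expectation.

It remains to bound the fraction of HPCs that are not clear. Draw $j$ uniformly from the non-anchors and condition on the set $A'=A\cup\{j\}$. Then $j$ is uniform in $A'$ and independent of the data, and $d_j$ is its nearest-neighbor distance within $A'$.

The event $\bar f_j<\bar f_A$ has probability at most $1/|A'|$. If this event fails and $j$ is not clear, then
$$d_j>r_0\qquad\text{and}\qquad\bar f_j-\min_{i\in A'}\bar f_i\le2\gamma d_j.\tag{13}$$

Group the members of $A'$ with $d_j>r_0$ according to $d_j\in[r,2r)$, for $r=r_0,2r_0,4r_0,\dots$. There are at most $1+\log n$ nonempty groups, and each is $r$-separated. Within a group, let $S$ consist of the members for which (13) has probability at least $1/h$.

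Since $2\gamma d_j\le c_1r\sqrt{h/n}$, the event (13) implies the event $E_j$ of Lemma B.3 for this $S$. The lemma forces $|S|<J^{1/4}$. Using $\log n\le J^{1/5}$, we get for large $J$
$$\Pr(j\text{ is not clear})\le\frac1{\sqrt J}+\frac1h+\frac{(1+\log n)J^{1/4}}{\sqrt J}\le\frac2h.$$

Adding the anchors, the pilots and the main orderings gives
$$\mathbb EN\le M\lceil\sqrt J\rceil+J\Big[2+\frac{3tM}n+M\Big(\frac2h+\frac2{J^2}\Big)\Big]\le J\Big[2+\frac{CM\log(e/\delta)}h\Big].\qquad∎$$

### B.5 Proof of Theorem 2.5

Let $N_j$ be the number of fits spent on HPC $j$, and let $\widehat\jmath$ be the output.

#### Part (i)

We use the change-of-measure argument from best-arm identification (Kaufmann et al., 2016). Fix $\zeta>0$ and put $y=\sqrt{\log J/(2n)}$. Under $P_0$, all means are $1/2$. Under $P_j$, the mean of HPC $j$ is lowered to $1/2-(1+3\zeta)y$.

By Hoeffding's inequality, with $P_j$-probability at least $1-J^{-\zeta^2}-J^{1-(1+\zeta)^2}$, HPC $j$ scores at most $1/2-(1+2\zeta)y$ and all others score at least $1/2-(1+\zeta)y$. Eventually $\zeta y>\eta$, so
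$$P_j(\widehat\jmath=j)\ge1-\delta-o(1).$$

All but at most $\sqrt J$ indices satisfy $P_0(\widehat\jmath=j)\le J^{-1/2}$. Fix such an index, and write $\mathrm{kl}$ for the Bernoulli relative entropy. Each fit reveals at most $n/M$ new losses. The chain rule and the data processing inequality give
$$\mathbb E_0[N_j]\,\frac nM\,\mathrm{kl}\big(\tfrac12,\tfrac12-(1+3\zeta)y\big)\ \ge\ \mathrm{kl}\big(P_0(\widehat\jmath=j),P_j(\widehat\jmath=j)\big)\ \ge\ \log(1/\delta)-o(1).$$
The relative entropy on the left is $(1+o(1))(1+3\zeta)^2\log J/n$. Sum over these indices and let $\zeta\to0$. This gives the second term of the maximum.

Runs that never fit HPC $j$ have the same probability under $P_0$ and $P_j$. Hence
$$P_0(N_j=0)\le P_j(\widehat\jmath\ne j)+P_0(\widehat\jmath=j)\le\delta+o(1).$$
Summing gives the first term.

#### Part (ii)

Under $P_0$, let all losses equal one. Under $P_j$, let each loss of HPC $j$ be zero with probability $8\eta$. By Chebyshev's inequality, HPC $j$ then leads by more than $\eta$ with probability at least $1-8/(49n\eta)\ge5/6$. Thus $P_j(\widehat\jmath=j)\ge1/3$.

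Couple the runs under $P_0$ and $P_j$ so that they agree until a zero is seen. Then
$$\tfrac13\le P_0(\widehat\jmath=j)+8\eta\,\frac nM\,\mathbb E_0N_j.$$
Summing over $j$ gives $\mathbb E_0N\ge M(J-3)/(24n\eta)$. ∎
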